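# A data-driven central limit theorem, at the best pointwise rate, for the second order parameter of heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit theorems available for estimators of the second order parameter $\rho$ rely on a deterministic number $k$ of upper order statistics, whose admissible range depends on the unknown tail. We construct an estimator in which $k$ is chosen from the data. Under the usual third order condition alone, with parameters $\rho<0$ and $\beta<0$, the studentized estimator is asymptotically standard Gaussian and its error is of order $n^{-|\beta|/(1+2|\rho|+2|\beta|)+o(1)}$. No estimator has an error of smaller order at every distribution of the model. Both results extend, with faster rates, to tails admitting an expansion of any given order with distinct negative exponents. A second estimator adapts to this order at the cost of a factor which may diverge arbitrarily slowly but cannot be bounded. For the Burr, Fréchet and Student distributions, its error is $o_{\mathbb P}(n^{-1/2+\delta})$ for every $\delta>0$. All the results concern independent observations from a fixed distribution.

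**Keywords:** Extreme-value theory; Heavy-tailed distribution; Second order parameter; Threshold selection; Asymptotic normality; Optimal rate.

**AMS Subject Classifications:** 62G32, 62G30, 62G20, 62E20.

## 1 Introduction

Inference on the tail of a distribution rests on the few largest observations, and its accuracy depends on how fast the tail approaches its limiting shape. Let $X_1,\dots,X_n$ be independent random variables with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. We consider heavy tails: $U(t):=F^{\leftarrow}(1-1/t)=t^\gamma\ell(t)$, with $\gamma>0$ and $\ell$ slowly varying. Set $K_\rho(\lambda)=(\lambda^\rho-1)/\rho$. The second order condition requires $\rho<0$ and a function $A$, ultimately of constant sign, such that

$$\lim_{t\to\infty}\frac{\log\ell(\lambda t)-\log\ell(t)}{A(t)}=K_\rho(\lambda),\qquad\lambda>0.\tag{1}$$

The parameter $\rho$ enters most bias corrections and threshold choices for estimators of $\gamma$, see [16] for background. Estimators of $\rho$ can be found in [7, 11, 12, 13, 15, 19, 25]. Their asymptotic normality is usually studied under a third order condition:

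**(C)** There exist $\rho,\beta<0$ and functions $A$, $B$, ultimately of constant sign, with $|A|$ and $|B|$ regularly varying of indices $\rho$ and $\beta$, such that for all $\lambda>0$,

$$\log\ell(\lambda t)-\log\ell(t)=A(t)K_\rho(\lambda)+A(t)B(t)\{L(\lambda)+o(1)\},\qquad L:=(K_{\rho+\beta}-K_\rho)/\beta.$$

Deme, Gardes and Girard [8] unified many of these estimators. Their Theorem 2 and its two corollaries show that $k^{1/2}A(n/k)(\hat\rho_n-\rho)$ is asymptotically Gaussian, with a bias, provided that (C) holds and that the deterministic level $k$ satisfies

$$k^{1/2}|A(n/k)|\to\infty,\qquad k^{1/2}A^2(n/k)\to\lambda_A\in\mathbb R,\qquad k^{1/2}A(n/k)B(n/k)\to\lambda_B\in\mathbb R.\tag{2}$$

Bias-corrected estimators of $\rho$ are proposed in [4, 24], and $\beta$ is estimated in [14]. Data-driven procedures are compared numerically in [5]. The recent paper [26] treats $\rho$ as a nuisance parameter in confidence sets for $\gamma$.

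The window (2) depends on $\rho$, $\beta$, $A$ and $B$, which are all unknown. We are not aware of a limit theorem for an estimator of $\rho$ at a data-driven level, nor of a result identifying the best rate under (C). Lower bounds and adaptive rates are known for $\gamma$, see [2, 6, 10, 18].

In this paper, both questions are settled under (C) alone, and under its analogues of higher order. The estimator combines three classical tools: order statistics with dyadic ranks, as in Pickands [23]; Prony's method in its matrix pencil form [20]; and a sequential choice of the level, in the spirit of Drees and Kaufmann [11]. The levels are scanned downwards and the estimate is computed from spacings that the scan has not used. This is why the limit remains Gaussian after selection.

The estimators and the theorems are given in Section 2. They are applied in Section 3 to condition (C) and to some standard distributions. Section 4 compares the rates with those of [8] and states the limits of the results. Proofs are collected in Section 5.

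## 2 Main results

For an integer $m\ge1$, we consider the following condition.

**(H$_m$)** There exist $\gamma>0$, $c_0\in\mathbb R$, nonzero $c_1,\dots,c_{m-1}$ and exponents $0>\rho_1>\dots>\rho_m$ such that, for large $t$,

$$\log U(t)=\gamma\log t+c_0+\sum_{l=1}^{m-1}c_lt^{\rho_l}+R(t),$$

where $R$ is ultimately of constant sign and $|R|$ is regularly varying with index $\rho_m$.

The exponents are unknown and unrelated, and no smoothness is assumed. Clearly (H$_m$) implies (H$_p$) for $p<m$. We refer to [22] for regular variation of higher order. The next lemma belongs to the theory of [17]; a short proof is included.

**Lemma 1.** *Condition (1) is equivalent to (H$_1$), with $\rho_1=\rho$. Condition (C) is equivalent to (H$_2$), with $\rho_1=\rho$ and $\rho_2=\rho+\beta$. In that case $A(t)\sim\rho c_1t^\rho$ and $R\sim AB/(\beta(\rho+\beta))$.*

Let $m\ge2$. Since $t/R^2(t)$ is regularly varying with positive index, there is a sequence $t_n\to\infty$, unique up to equivalence, such that $nR^2(t_n)/t_n\to1$ ([1], Theorem 1.5.12). We set

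$$k_n^\star=n/t_n,\qquad\varepsilon_{n,m}=|R(t_n)|\,t_n^{-\rho}=n^{-(\rho-\rho_m)/(1-2\rho_m)+o(1)}.\tag{3}$$

### 2.1 The estimator at a given level

Throughout, levels $k$ are powers of two. Define

$$D_j(k)=\log X_{n-k2^{-j-1}+1,n}-\log X_{n-k2^{-j}+1,n},\qquad y_j(k)=D_{j+1}(k)-D_j(k).$$

Up to noise, $y(k)=(y_j(k))_j$ is a sum of geometric sequences with ratios $z_l:=2^{\rho_l}$. For a sequence $y$ and $p\ge1$, introduce

$$\mathcal H_p(y)=(y_{i+j})_{0\le i,j<p},\qquad\mathcal H_p^+(y)=(y_{i+j+1})_{0\le i,j<p},\qquad\Delta_p(y)=\frac{\det\mathcal H_{p+1}(y)}{\det\mathcal H_p(y)}.$$

The eigenvalues of $\mathcal H_p(y)^{-1}\mathcal H_p^+(y)$ are called the *nodes of order $p$* of $y$.

Fix powers of two $\bar k_n$ with $\bar k_n/n\to0$ and $\log\bar k_n/\log n\to1$, for instance the largest one below $n/\log n$. Let $\tilde z$ be the smallest node of order $m$ of $y(\bar k_n)$. Put

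$$w_j(k)=y_{j+1}(k)-\tilde z\,y_j(k),\qquad 0\le j\le 2m-3,$$

and let $\hat z_1>\dots>\hat z_{m-1}$ be the nodes of order $m-1$ of $w(k)$. For a polynomial $P=\sum_jp_jz^j$, write $\|P\|^2=\sum_j2^jp_j^2$. Let

$$Q(z)=(z-1)(z-z_1)(z-z_m)\prod_{l=2}^{m-1}\Big(\frac{z-z_l}{z_1-z_l}\Big)^2,$$

and let $\hat Q$ be the same polynomial built on $\hat z_1,\dots,\hat z_{m-1},\tilde z$. The estimator and its standard error are

$$\hat\rho(k)=\log_2\hat z_1,\qquad\hat s(k)=\frac{D_0(k)\,\|\hat Q\|}{(\log2)^2\,k^{1/2}\,\hat z_1\,|w_0(k)|}.\tag{4}$$

If an operation is undefined, or if the nodes are not real, distinct and positive, the estimator is set to $0$ and the standard error to $1$.

**Theorem 1.** *Suppose (H$_m$) holds with $m\ge2$. Let $k=k_n\to\infty$ be powers of two such that $k/n\to0$, $k^{1/2}(n/k)^{\rho_{m-1}}\to\infty$ and $k^{1/2}R(n/k)=O(1)$. Then*

$$k^{1/2}A(n/k)(\hat\rho(k)-\rho)\xrightarrow{d}\mathcal N(0,\gamma^2V),\qquad V=\Big(\frac{\rho\,\|Q\|}{z_1(1-z_1)^2(z_1-z_m)\log2}\Big)^2,$$

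*and $k^{1/2}|A(n/k)|\,\hat s(k)\xrightarrow{\mathbb P}\gamma V^{1/2}$.*

For $m=2$, this is close in spirit to the bias corrections of [4, 24]. As in [8], $\hat z_1$ is a location and scale invariant function of a vector of statistics, here $(D_j(k))_j$. For $m\ge3$, however, the normalized Hankel matrix has a singular limit, so that the delta method of [8] does not apply.

### 2.2 Data-driven choice of the level

Fix $M>0$. Let $\check k_n$ be the largest power of two $k\in[2^{4m},\bar k_n]$ for which both sides of

$$k^{1/2}\,|\Delta_{m-1}(y(k))|\le M\,D_0(k)\tag{5}$$

are defined and the inequality holds. Set $\check k_n=2^{4m}$ if there is none. The scan thus stops when the last term of (H$_m$) no longer stands out from the noise. Define

$$\hat k_n=4^{-m}\check k_n,\qquad\hat\rho_{n,m}=\hat\rho(\hat k_n),\qquad\hat s_{n,m}=\hat s(\hat k_n).$$

**Theorem 2.** *Suppose (H$_m$) holds with $m\ge2$. For every $M>0$,*

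*(i) $(\hat\rho_{n,m}-\rho)/\hat s_{n,m}\xrightarrow{d}\mathcal N(0,1)$;*

*(ii) $\hat s_{n,m}/\varepsilon_{n,m}$ and $\varepsilon_{n,m}/\hat s_{n,m}$ are bounded in probability.*

*Moreover,*

*(iii) for all $x>0$, $\displaystyle\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P\big(\max(\hat s_{n,m},|\hat\rho_{n,m}-\rho|)>x\,\varepsilon_{n,m}\big)=0$.*

### 2.3 Unknown order

Let $\omega_n\to\infty$ be arbitrary and $m_n=\lfloor(\log_2\bar k_n)/4\rfloor$. Put $\hat\rho_{n,1}=\log_2(y_1(\bar k_n)/y_0(\bar k_n))$, or $0$ if this is undefined. Let $J_1$ be the closed interval with centre $\hat\rho_{n,1}$ and radius $1/\log(n/\bar k_n)$. For $2\le m\le m_n$, let $J_m$ be the closed interval with centre $\hat\rho_{n,m}$ and radius $\omega_n\hat s_{n,m}$. Denote by $\Pi_m$ the projection on $J_m$. In a variant of Lepski's method [21], we set

$$\bar\rho_n=\Pi_1\circ\Pi_2\circ\dots\circ\Pi_{m_n}(0).$$

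**Theorem 3.** *Under (1), $\bar\rho_n\xrightarrow{\mathbb P}\rho$. For every $m\ge2$ such that (H$_m$) holds, $\bar\rho_n-\rho=O_{\mathbb P}(\omega_n\varepsilon_{n,m})$.*

### 2.4 A lower bound

Fix $m\ge2$, constants $\gamma$, $c_l$, $\rho_l$ and a function $R$ as in (H$_m$). Assume that $R$ is $C^2$, with $tR'(t)\to0$ and $t^2R''(t)\to0$. Every remainder is equivalent to such a function ([1], Theorem 1.8.2). Let $0<\eta<\min(|c_1|,\rho_1-\rho_2)$.

Denote by $\mathcal C$ the set of distributions satisfying (H$_m$) in which:

- $(c_1,\rho_1)$ is replaced by some $(b,\varrho)\in[c_1-\eta,c_1+\eta]\times[\rho_1-\eta,\rho_1]$;
- the other constants are unchanged;
- the remainder is asymptotically equivalent to $R$.

Let $\mathcal C_0\subset\mathcal C$ consist of those distributions whose remainder equals $R$ for large $t$.

**Theorem 4.** *Let $T_n$ be any sequence of estimators such that $T_n-\rho(F)=o_{\mathbb P}(\varepsilon_{n,m}(F))$ for every $F\in\mathcal C_0$. Then there exist $F\in\mathcal C$ and $n_j\uparrow\infty$ such that, under $F$,*

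$$|T_{n_j}-\rho(F)|/\varepsilon_{n_j,m}(F)\xrightarrow{\mathbb P}\infty.$$

The distribution $F$ does not depend on $n$. The proof uses tail perturbations of the kind introduced in [18], superposed at successive scales as in the slow convergence results of [9].

**Corollary 1.** *Let $m\ge2$.*

*(i) No estimator has error $o_{\mathbb P}(\varepsilon_{n,m})$ at every $F\in\mathcal C$.*

*(ii) No estimator has both error $O_{\mathbb P}(\varepsilon_{n,m})$ at every $F$ satisfying (H$_m$), and error $O_{\mathbb P}(\varepsilon_{n,m+1})$ at every $F$ satisfying (H$_{m+1}$).*

By Theorem 2(iii), the constant in front of $\varepsilon_{n,m}$ can be made as small as desired. By (i), it cannot be made to vanish. By (ii), the factor $\omega_n$ in Theorem 3 cannot be replaced by a constant, whatever the estimator.

## 3 Applications

### 3.1 The third order condition

For $m=2$ the procedure is explicit. The number $\tilde z$ is the smaller root of a quadratic equation, and

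$$\Delta_1(y)=y_2-\frac{y_1^2}{y_0},\qquad\hat\rho(k)=\log_2\frac{y_2(k)-\tilde zy_1(k)}{y_1(k)-\tilde zy_0(k)}.$$

Lemma 1, Theorem 2 and Corollary 1 give the following result. Here $\Phi$ is the standard Gaussian distribution function.

**Corollary 2.** *Under (C) alone, the interval $\hat\rho_{n,2}\pm\Phi^{-1}(1-\alpha/2)\,\hat s_{n,2}$ has asymptotic coverage $1-\alpha$. Its length is of exact order*

$$\varepsilon_{n,2}\asymp|B(t_n)|=n^{-|\beta|/(1+2|\rho|+2|\beta|)+o(1)}$$

*in probability. No estimator has error $o_{\mathbb P}(\varepsilon_{n,2})$ at every distribution satisfying (C).*

### 3.2 Tails with a convergent expansion

Suppose that $\log\ell(t)=g(t^{-a})$ for large $t$, where $a>0$ and $g$ is analytic at $0$ but not a polynomial. Listing the nonzero Taylor coefficients of $g$ shows that (H$_m$) holds for all $m$, with $\rho_m\to-\infty$. Theorem 3 and (3) then yield:

**Corollary 3.** *For such a distribution, if $\omega_n=n^{o(1)}$, then $\bar\rho_n-\rho=o_{\mathbb P}(n^{-1/2+\delta})$ for every $\delta>0$.*

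**Example 1.** For the Burr distribution with $U(t)=(t^{-\rho}-1)^{-\gamma/\rho}$, one has $a=-\rho$, $g(x)=-(\gamma/\rho)\log(1-x)$ and $\rho_m=m\rho$.

**Example 2.** For the Fréchet distribution, $a=1$ and $g(x)=-\gamma\log(-\log(1-x)/x)$.

**Example 3.** For the Student distribution with $\nu$ degrees of freedom, $x^\nu(1-F(x))$ is an analytic function of $x^{-2}$ which does not vanish at $0$. Inversion gives the required form with $a=2/\nu$.

In each example, $g$ is real analytic and unbounded on a bounded interval $[0,x_0)$. Hence it is not a polynomial near $0$.

## 4 Comparison with existing estimators

### 4.1 Rates of convergence

Let $v_n=k^{1/2}|A(n/k)|$ be the rate in [8]. By Lemma 1, the last condition in (2) forces $v_n=O(1/\varepsilon_{n,2})$, and the second one forces $v_n=O(n^{|\rho|/(1+4|\rho|)})$. Therefore, under the same assumption (C), $\hat\rho_{n,2}$ is never slower than the rate of [8], even if the level there is chosen with knowledge of $F$. It is faster by a power of $n$ when $\beta<\rho$, and its limit has no bias.

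Larger orders give further polynomial gains. For the Burr distribution, the errors are of order $n^{-e}$ with the following exponents $e$.

| | [8], best level | $\hat\rho_{n,2}$ | $\hat\rho_{n,3}$ | $\hat\rho_{n,5}$ | $\bar\rho_n$ |
|---|---|---|---|---|---|
| $\rho=-1$ | 1/5 | 1/5 | 2/7 | 4/11 | any $e<1/2$ |
| $\rho=-1/4$ | 1/8 | 1/8 | 1/5 | 2/7 | any $e<1/2$ |

### 4.2 Scope of the results

The theorems hold for each fixed $F$, and no uniformity in $F$ is claimed. The two points of view can differ markedly in nonparametric problems [3]. In particular, increasing $M$ reduces the asymptotic error but may delay the onset of the asymptotic regime.

The Gaussian limit requires an order $m$ for which (H$_m$) holds; the choice $m=2$ is always valid under (C). For $\bar\rho_n$, only a rate is proved. The constants grow quickly with $m$, and we make no claim about finite sample performance.

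## 5 Proofs

We use two standard properties of a positive function $f$, regularly varying with index $\sigma$ ([1], Theorems 1.5.2 and 1.5.6). First, $f(\lambda t)/f(t)\to\lambda^\sigma$ locally uniformly in $\lambda>0$. Second, by Potter's bounds, for each $\alpha>0$ one has $f(t')/f(t)\le2(t'/t)^{\sigma+\alpha}$ whenever $t'\ge t$ and $t$ is large enough.

**Proof of Lemma 1.** We rely on Theorem B.2.2 of [16]:

(∗) Let $f$ be measurable, let $a$ be ultimately of constant sign, and let $\sigma<0$. If $(f(\lambda t)-f(t))/a(t)\to K_\sigma(\lambda)$ for all $\lambda>0$, then $f(\infty)$ is finite, $f-f(\infty)\sim a/\sigma$, and $|a|$ is regularly varying with index $\sigma$.

Applied to $f=\log\ell$, this shows that (1) implies (H$_1$). For the converse, take $A=\rho R$.

Assume (C), and put $\sigma=\rho+\beta$ and $C=AB$. Expand the three differences in

$$f(2\lambda t)-f(t)=\{f(2\lambda t)-f(\lambda t)\}+\{f(\lambda t)-f(t)\}.$$

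Since $K_\rho(2\lambda)-K_\rho(\lambda)=\lambda^\rho K_\rho(2)$ and $L(2\lambda)-L(\lambda)-\lambda^\sigma L(2)=\lambda^\rho K_\rho(2)K_\beta(\lambda)$, we obtain

$$A(\lambda t)-\lambda^\rho A(t)=C(t)\{\lambda^\rho K_\beta(\lambda)+o(1)\}.$$

By (∗), $t^{-\rho}A(t)$ has a finite limit $c$, and $A(t)-ct^\rho\sim C(t)/\beta$. As $C=o(A)$, we have $c\ne0$. The function $f_2(t)=f(t)-ct^\rho/\rho$ then satisfies

$$f_2(\lambda t)-f_2(t)=C(t)\{K_\sigma(\lambda)/\beta+o(1)\}.$$

A last application of (∗) gives (H$_2$), with $c_1=c/\rho$ and $R\sim C/(\beta\sigma)$. Conversely, (H$_2$) implies (C) with $A(t)=\rho c_1t^\rho+\rho_2R(t)$ and $B=\beta\rho_2R/A$. ∎

For a polynomial $P=\sum_jp_jz^j$ and a finite sequence $x$, write $\langle P,x\rangle=\sum_jp_jx_j$ and $|x|=\max_j|x_j|$. The next lemma is a first order perturbation formula for Prony's method. The point is that its constants do not depend on the ratios between the amplitudes.

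**Lemma 2.** *Let $z_1>\dots>z_p$, let $\Lambda_1,\dots,\Lambda_p$ be the associated Lagrange polynomials, and let $P=\prod_l(z-z_l)$. Suppose that $y_j=\sum_{l=1}^pa_lz_l^j+e_j$ with all $a_l\neq0$, and put $\theta=|e|/\min_l|a_l|$. If $\theta$ is small enough, then:*

*(i) given $y_0,\dots,y_{2p-1}$, the nodes $\hat z_1>\dots>\hat z_p$ of order $p$ are well defined, real and distinct, $\hat z_l=z_l+O(\theta)$, and*

$$a_l(\hat z_l-z_l)=\langle(z-z_l)\Lambda_l^2,e\rangle+O(\theta|e|);$$

*(ii) given $y_0,\dots,y_{2p}$, $\ \Delta_p(y)=\langle P^2,e\rangle+O(\theta|e|)$.*

*The threshold on $\theta$ and the implied constants depend only on $z_1,\dots,z_p$.*

**Proof.** The matrices $\mathcal H_p$ and $\mathcal H_p^+$ represent the bilinear forms $\langle fg,y\rangle$ and $\langle zfg,y\rangle$ on polynomials of degree less than $p$. In the basis $(\Lambda_l)$, they become $\mathbf a+E$ and $\mathbf a\mathbf z+E^+$, where

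$$\mathbf a=\mathrm{diag}(a_l),\quad\mathbf z=\mathrm{diag}(z_l),\quad E_{il}=\langle\Lambda_i\Lambda_l,e\rangle,\quad E^+_{il}=\langle z\Lambda_i\Lambda_l,e\rangle.$$

The nodes are therefore the eigenvalues of the real matrix $(I+\mathbf a^{-1}E)^{-1}(\mathbf z+\mathbf a^{-1}E^+)=\mathbf z+O(\theta)$. Since the $z_l$ are distinct, these eigenvalues are real and simple, with $\hat z_l=z_l+O(\theta)$. An eigenvector $v$ for $\hat z_l$ can be chosen with $v_l=1$ and $v_i=O(\theta)$ for $i\ne l$. Row $l$ of the eigenvalue equation reads

$$a_l(\hat z_l-z_l)=\sum_i(E^+-\hat z_lE)_{li}\,v_i=(E^+-z_lE)_{ll}+O(\theta|e|),$$

which is (i).

Since $P$ is monic, passing to the basis $(\Lambda_1,\dots,\Lambda_p,P)$ leaves the ratio $\Delta_p$ unchanged. As $P$ vanishes at every $z_l$, the Schur complement formula gives

$$\Delta_p(y)=\langle P^2,e\rangle-{}^tu\,(\mathbf a+E)^{-1}u,\qquad u_i=\langle P\Lambda_i,e\rangle.$$

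The last term is $O(|e|^2/\min_l|a_l|)$, which proves (ii). ∎

By Rényi's representation, we may assume that $X_{n-i+1,n}=U(e^{S_i})$, where $S_i=\sum_{h=i}^n\xi_h/h$ and the $\xi_h$ are independent standard exponential variables. Put

$$G_j(k)=S_{k2^{-j-1}}-S_{k2^{-j}}-\log2.$$

This variable depends only on the $\xi_h$ with $k2^{-j-1}\le h<k2^{-j}$. Its mean is $O(1/k)$ and its variance is equivalent to $2^j/k$. Lyapunov's theorem thus gives, for every fixed polynomial $P$ and $k\to\infty$,

$$k^{1/2}\langle P,G(k)\rangle\xrightarrow{d}\mathcal N(0,\|P\|^2).\tag{6}$$

Under (H$_m$), set $a_l(k)=c_l(1-z_l)^2(n/k)^{\rho_l}$ for $l<m$, and $a_m(k)=(1-z_m)^2R(n/k)$.

**Lemma 3.** *Suppose (H$_m$) holds with $m\ge1$. Let $\kappa_n\le\kappa_n'$ be powers of two with $\kappa_n\to\infty$ and $\kappa_n'/n\to0$. For fixed $j$, uniformly over powers of two $k\in[\kappa_n,\kappa_n']$, one has $G_j(k)=O_{\mathbb P}(\kappa_n^{-1/2})$, $D_j(k)=\gamma\log2+o_{\mathbb P}(1)$ and*

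$$y_j(k)=\sum_{l=1}^ma_l(k)z_l^j+\gamma\{G_{j+1}(k)-G_j(k)\}+o_{\mathbb P}\big(\kappa_n^{-1/2}+|a_m(k)|\big).\tag{7}$$

*Moreover, the nodes of order $m$ of $y(\bar k_n)$ converge in probability to $z_1,\dots,z_m$.*

**Proof.** Let $\zeta_i=S_i-\log(n/i)$. Then $|\mathbb E\zeta_i|\le1/i$ and $\mathrm{Var}\,\zeta_i\le2/i$, so that $\mathbb E\zeta_i^2\le3/i$. Summing over the powers of two $i\in[\kappa_n2^{-j-2},\kappa_n']$ shows that the maximum of $|\zeta_i|$ over these ranks is $O_{\mathbb P}(\kappa_n^{-1/2})$. This gives the bound on $G_j(k)$.

With probability tending to one, for all these ranks,

$$\log X_{n-i+1,n}=\gamma S_i+c_0+\sum_{l<m}c_l(n/i)^{\rho_l}e^{\rho_l\zeta_i}+R(e^{\zeta_i}n/i).$$

Since $n/i\ge n/\kappa_n'\to\infty$, replacing $e^{\rho_l\zeta_i}$ by $1$ costs $o_{\mathbb P}(\kappa_n^{-1/2})$ uniformly. For $i=k2^{-h}$ with $0\le h\le j+2$, local uniform convergence gives $R(e^{\zeta_i}n/i)=R(n/k)(z_m^h+o_{\mathbb P}(1))$ uniformly. Taking first and second differences yields the expansions of $D_j(k)$ and $y_j(k)$.

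Finally, $\bar k_n^{1/2}|a_m(\bar k_n)|=n^{1/2+o(1)}\to\infty$. Hence $y_j(\bar k_n)=\sum_{l\le m}a_l(\bar k_n)z_l^j+o_{\mathbb P}(|a_m(\bar k_n)|)$. For large $n$, the smallest amplitude in absolute value is $a_m(\bar k_n)$, and Lemma 2(i) applies with $\theta=o_{\mathbb P}(1)$. ∎

**Proof of Theorem 1.** Apply Lemma 3 with $\kappa_n=\kappa_n'=k$. Since $a_m(k)=O(k^{-1/2})$ and $\tilde z\xrightarrow{\mathbb P}z_m$, the term $a_m(k)(z_m-\tilde z)z_m^j$ is $o_{\mathbb P}(k^{-1/2})$. Therefore

$$w_j(k)=\sum_{l<m}a_l(k)(z_l-\tilde z)z_l^j+e_j,\qquad e_j=\gamma\langle z^j(z-1)(z-z_m),G(k)\rangle+o_{\mathbb P}(k^{-1/2}).$$

The assumption $k^{1/2}(n/k)^{\rho_{m-1}}\to\infty$ shows that Lemma 2(i) applies with $p=m-1$ and $\theta=o_{\mathbb P}(1)$. Thus $\hat z_l\xrightarrow{\mathbb P}z_l$ for $l<m$, and

$$a_1(k)(z_1-\tilde z)(\hat z_1-z_1)=\gamma\langle Q,G(k)\rangle+o_{\mathbb P}(k^{-1/2}).$$

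Besides, $w_0(k)=a_1(k)(z_1-z_m)(1+o_{\mathbb P}(1))$, $\|\hat Q\|\xrightarrow{\mathbb P}\|Q\|$ and $D_0(k)\xrightarrow{\mathbb P}\gamma\log2$. Since $A(t)\sim\rho c_1t^\rho$, the stated limit of $\hat s(k)$ follows from (4). Expanding $\log_2$ at $z_1$, we also get

$$\frac{\hat\rho(k)-\rho}{\hat s(k)}=\mathrm{sign}(c_1)\,\frac{k^{1/2}\langle Q,G(k)\rangle}{\|Q\|}+o_{\mathbb P}(1).\tag{8}$$

The conclusion follows from (6). ∎

**Proof of Theorem 2.** Let $\kappa_n$ be the largest power of two not exceeding $k_n^\star$. Put $k_{n,i}=2^i\kappa_n$ for $i\in\mathbb Z$, and define $I_n$ by $\check k_n=k_{n,I_n}$. Note that $\kappa_n\to\infty$ and $\bar k_n/\kappa_n\to\infty$. For fixed $i$ and $k=k_{n,i}$,

$$k^{1/2}|R(n/k)|\sim(k/k_n^\star)^{1/2-\rho_m}.\tag{9}$$

Write $P=\prod_{l<m}(z-z_l)$ and $\Delta(k)=\Delta_{m-1}(y(k))$. Then $0<P(z_m)^2\le1$.

*Step 1: $I_n$ is bounded above in probability.* By (9) and Potter's bounds, there is $c>0$ such that, for large $n$,

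$$\kappa_n^{1/2}|a_m(k)|\ge c\,(k/\kappa_n)^{|\rho_m|/2},\qquad\kappa_n\le k\le\bar k_n.\tag{10}$$

Let $e_j(k)=y_j(k)-\sum_{l<m}a_l(k)z_l^j$. Lemma 3 and (10) give $|e(k)|=O_{\mathbb P}(|a_m(k)|)$ uniformly on this range. Also, $|a_m(k)|/\min_{l<m}|a_l(k)|\to0$ uniformly, because $n/k\ge n/\bar k_n\to\infty$. By Lemma 2(ii) and (7), uniformly on the same range,

$$\Delta(k)=a_m(k)\{P(z_m)^2+o_{\mathbb P}(1)\}+O_{\mathbb P}(\kappa_n^{-1/2}).$$

Hence there are $c'>0$ and $W_n=O_{\mathbb P}(1)$ such that, with probability tending to one, all levels $k\in[\kappa_n,\bar k_n]$ satisfy

$$k^{1/2}|\Delta(k)|\ge c'(k/\kappa_n)^{|\rho_m|/2}-W_n\qquad\text{and}\qquad D_0(k)\le\gamma.$$

On this event, $I_n>i\ge0$ implies $W_n\ge c'2^{i|\rho_m|/2}-M\gamma$, by (5). Thus $\lim_{i\to\infty}\limsup_n\mathbb P(I_n>i)=0$.

*Step 2: $I_n$ is bounded below in probability.* Fix $i$ and let $k=k_{n,i}$. By (9), $k^{1/2}|a_m(k)|$ is bounded, while $k^{1/2}|a_l(k)|\to\infty$ for $l<m$. Lemma 2(ii) and Lemma 3 give

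$$k^{1/2}\Delta(k)=\mu_{n,i}+Z_{n,i}+o_{\mathbb P}(1),$$

where $\mu_{n,i}=k^{1/2}a_m(k)P(z_m)^2$ and $Z_{n,i}=\gamma k^{1/2}\langle(z-1)P^2,G(k)\rangle$. The deterministic sequence $\mu_{n,i}$ is bounded, and $\limsup_n|\mu_{n,i}|\le1$ if $i\le0$. By (6), $Z_{n,i}$ converges in distribution to a nondegenerate centred Gaussian variable $Z$, whose law does not depend on $i$.

Put $M'=M\gamma(\log2)/2$. Outside an event of vanishing probability, $|\mu_{n,i}+Z_{n,i}|\le M'$ implies (5) at level $k_{n,i}$, and hence $I_n\ge i$. A first consequence is

$$\lim_{M\to\infty}\limsup_n\mathbb P(I_n<i)=0\qquad\text{for every }i.\tag{11}$$

Next, $(z-1)P^2$ has degree $2m-1$, so $Z_{n,i}$ depends only on the $\xi_h$ with $4^{-m}k_{n,i}\le h<k_{n,i}$. The variables $Z_{n,0},Z_{n,-2m},\dots,Z_{n,-2mN}$ are therefore independent. With $\pi=\inf_{|\mu|\le1}\mathbb P(|\mu+Z|\le M')>0$, we obtain

$$\limsup_n\mathbb P(I_n<-2mN)\le(1-\pi)^{N+1}.$$

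Together with Step 1, this shows that $(I_n)$ is tight for each $M>0$.

*Step 3: proof of (i).* Fix $i$ and let $k=4^{-m}k_{n,i}$. By (9), this level satisfies the assumptions of Theorem 1, and $\hat k_n=k$ on $\{I_n=i\}$. The leading term in (8) depends only on the $\xi_h$ with $h<k$.

On the other hand, condition (5) at a level $k'$ involves only the $X_{n-h+1,n}$ with $h\ge4^{-m}k'$. For large $n$, the event $\{I_n=i\}$ is determined by (5) at the levels $k'\ge k_{n,i}$. It thus depends only on the $\xi_h$ with $h\ge k$, and is independent of the leading term in (8). Consequently,

$$\mathbb P\big((\hat\rho_{n,m}-\rho)/\hat s_{n,m}\le x,\ I_n=i\big)=\Phi(x)\,\mathbb P(I_n=i)+o(1).$$

Summing over $|i|\le N$ and using tightness proves (i).

*Step 4: proof of (ii) and (iii).* We have $k^{1/2}(n/k)^\rho\sim\varepsilon_{n,m}^{-1}(k/k_n^\star)^{1/2-\rho}$. Theorem 1, applied on each event $\{I_n=i\}$, and tightness give

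$$\frac{\hat s_{n,m}}{\varepsilon_{n,m}}=\frac{\gamma V^{1/2}}{|\rho c_1|}\Big(\frac{\hat k_n}{k_n^\star}\Big)^{\rho-1/2}(1+o_{\mathbb P}(1)),\qquad2^{I_n-2m-1}\le\frac{\hat k_n}{k_n^\star}\le2^{I_n-2m}.$$

This proves (ii). Combined with (11), it also proves the part of (iii) concerning $\hat s_{n,m}$. The other part follows from (i), since for every $u>0$,

$$\limsup_n\mathbb P(|\hat\rho_{n,m}-\rho|>x\varepsilon_{n,m})\le2(1-\Phi(u))+\limsup_n\mathbb P(\hat s_{n,m}>x\varepsilon_{n,m}/u).\qquad∎$$

**Proof of Theorem 3.** Under (1), Lemmas 1 and 3 show that $\hat\rho_{n,1}$ is consistent. Since $\bar\rho_n\in J_1$ and the radius of $J_1$ tends to zero, $\bar\rho_n$ is consistent too.

Assume now (H$_m$) with $m\ge2$. Then (H$_2$) holds, with a remainder $R_2$. Lemmas 2(i) and 3 give

$$\hat\rho_{n,1}-\rho=O_{\mathbb P}\big((n/\bar k_n)^{-\rho}|R_2(n/\bar k_n)|\big)=o_{\mathbb P}\big(1/\log(n/\bar k_n)\big).$$

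Theorem 2(i) applies at each of the orders $2,\dots,m$. Hence, with probability tending to one, $\rho\in J_1\cap\dots\cap J_m$. On this event, the output of $\Pi_m$ is within $2\omega_n\hat s_{n,m}$ of $\rho$, whatever its input. The projections $\Pi_{m-1},\dots,\Pi_1$ cannot increase the distance to $\rho$. Theorem 2(ii) concludes the proof. ∎

**Proof of Theorem 4.** The same sequence $t_n$ can be used for all members of $\mathcal C$. Put $r(s)=R(e^s)$, so that $r$, $r'$ and $r''$ tend to zero. Call a function $q$ on $[0,\infty)$ *admissible* if it is $C^2$, if $\inf q'>0$, and if, for large $s$,

$$q(s)=\gamma s+c_0+be^{\varrho s}+\sum_{l=2}^{m-1}c_le^{\rho_ls}+r(s),$$

with $(b,\varrho)$ in the range defining $\mathcal C$. Then $q''$ is bounded. For a standard exponential variable $\xi$, the law of $e^{q(\xi)}$ belongs to $\mathcal C_0$.

We build by induction admissible functions $q_j$, with laws $F_j$ and parameters $(b_j,\varrho_j)$ satisfying

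$$|b_j-c_1|\le\eta(1-2^{-j}),\qquad0\le\rho_1-\varrho_j\le\eta(1-2^{-j}).$$

The induction starts from any admissible $q_0$ with parameters $(c_1,\rho_1)$.

*Step 1: the perturbation.* Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Given $q_j$, a constant $d\ge1$ and a large $n$, set

$$\tau=\log t_n,\qquad\sigma=\tau-d,\qquad\epsilon=|r(\tau)|e^{-\varrho_j\tau},\qquad\delta=(j+1)\epsilon,$$

$$u(s)=b_je^{\varrho_js}\big(e^{-\delta(s-\sigma)}-1\big),\qquad q(s)=q_j(s)+\chi(s-\sigma)u(s).$$

Here $\epsilon=\varepsilon_{n,m}(F_j)$, and $\delta\tau\to0$ as $n\to\infty$. For $s\ge\sigma$, both $|u(s)|$ and $|u'(s)|$ are bounded by a constant times $\delta e^{\varrho_j\sigma}$. Thus, for fixed $j$ and $d$,

$$\sup|q-q_j|+\sup|q'-q_j'|=O(|R(t_n)|).\tag{12}$$

For large $n$, $q$ is therefore admissible, with parameters $(b,\varrho)=(b_je^{\delta\sigma},\varrho_j-\delta)$. Let $F^{(n)}$ be its law.

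*Step 2: the remainder changes little.* Let $v_j(s)=q_j(s)-b_je^{\varrho_js}$ and $v(s)=q(s)-be^{\varrho s}$. Then

$$v(s)-v_j(s)=-(1-\chi(s-\sigma))u(s),$$

which vanishes for $s\ge\sigma+1$. Put $\alpha=(\rho_1-\eta-\rho_m)/2>0$. By Potter's bounds, there is $s_*\ge0$, independent of $j$, such that $|r(\tau)|\le2|r(s)|e^{(\rho_m+\alpha)(\tau-s)}$ for $s_*\le s\le\tau$. As $\varrho_j\ge\rho_m+2\alpha$, it follows that

$$e^{\varrho_js}/|r(s)|\le2\epsilon^{-1}e^{-\alpha(\tau-s)}.$$

When $\delta\tau\le1$, we deduce that, for $s_*\le s\le\sigma+1$,

$$\frac{|u(s)|}{|r(s)|}\le4(j+1)|b_j|\,e^{-\alpha d}\sup_{x\ge-1}|x|e^{-\alpha x}.$$

Fix $d$ so that the right-hand side is at most $2^{-j}$. Then, for all large $n$,

$$|v(s)-v_j(s)|\le2^{-j}|r(s)|\qquad\text{for all }s\ge s_*.\tag{13}$$

*Step 3: the estimator does not follow the change.* The map $\phi=q_j^{-1}\circ q$ is an increasing bijection of $[0,\infty)$, equal to the identity on $[0,\sigma]$. We have $\phi'=q'/(q_j'\circ\phi)$. By (12), the bound $\inf q_j'>0$ and the boundedness of $q_j''$, it follows that $\sup|\phi'-1|=O(|R(t_n)|)$.

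The Kullback–Leibler divergence of $F^{(n)}$ from $F_j$ equals that of the law of $\phi(\xi)$ from the law of $\xi$. Integration by parts, and the inequality $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, give

$$\begin{aligned}\mathrm{KL}(F^{(n)}\|F_j)&=\mathbb E[\phi(\xi)-\xi-\log\phi'(\xi)]=\mathbb E[\phi'(\xi)-1-\log\phi'(\xi)]\\&=O(e^{-\sigma}R^2(t_n))=O(1/n).\end{aligned}$$

For any event $\mathcal E$ depending on a sample of size $n$, the data processing inequality yields

$$\mathbb P_{F^{(n)}}(\mathcal E)\,\log\big(1/\mathbb P_{F_j}(\mathcal E)\big)\le n\,\mathrm{KL}(F^{(n)}\|F_j)+\log2.$$

Take $\mathcal E=\{|T_n-\varrho_j|>\epsilon\}$. Since $F_j\in\mathcal C_0$, we have $\mathbb P_{F_j}(\mathcal E)\to0$ by assumption. Hence $\mathbb P_{F^{(n)}}(\mathcal E)\to0$.

*Step 4: passage to the limit.* Set $q_{j+1}=q$ for a value $n=n_j$, and denote the associated quantities by $\tau_j,\sigma_j,\epsilon_j,\delta_j$. By the previous steps, $n_j$ can be taken so large that $q_{j+1}$ is admissible, that (13) holds, and that

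$$\max(|b_{j+1}-b_j|,\delta_j)\le\eta2^{-j-1},\qquad\delta_j\tau_j\le2^{-j},\qquad\mathbb P_{F_{j+1}}(|T_{n_j}-\varrho_j|>\epsilon_j)\le2^{-j}.$$

For $j\ge1$, we also require

$$n_j>n_{j-1},\qquad\delta_j\le\delta_{j-1}/2,\qquad\sigma_j\ge\sigma_{j-1}+1,\qquad n_{j-1}e^{-\sigma_j}\le2^{-j}.$$

This completes the induction.

The functions $q_j$ converge to a continuous increasing function $q_\infty$, which equals $q_j$ on $[0,\sigma_j]$. The parameters converge to some $(b_\infty,\varrho_\infty)$ in the allowed range. Each difference $v_{j+1}-v_j$ vanishes for large $s$, so (13) and dominated convergence give

$$q_\infty(s)-b_\infty e^{\varrho_\infty s}=v_0(s)+\sum_{j\ge0}(v_{j+1}-v_j)(s)=v_0(s)+o(r(s)).$$

The law $F$ of $e^{q_\infty(\xi)}$ thus belongs to $\mathcal C$, with $\rho(F)=\varrho_\infty$.

Samples of size $n_j$ from $F$ and from $F_{j+1}$, built on the same exponential variables, differ with probability at most $n_je^{-\sigma_{j+1}}\le2^{-j}$. Moreover, $\delta_j\le\varrho_j-\varrho_\infty\le2\delta_j$. Therefore, under $F$, with probability at least $1-2^{1-j}$,

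$$|T_{n_j}-\rho(F)|\ge\delta_j-\epsilon_j=j\,\epsilon_j.$$

Finally, $\varepsilon_{n_j,m}(F)\sim\epsilon_je^{(\varrho_j-\varrho_\infty)\tau_j}\sim\epsilon_j$, and the theorem follows. ∎

**Proof of Corollary 1.** Part (i) is immediate from Theorem 4, since $\mathcal C_0\subset\mathcal C$. For (ii), take $R(t)=t^{\rho_m}+t^{\rho_m-1}$. Every $F\in\mathcal C_0$ then satisfies (H$_{m+1}$), and (3) shows that $\varepsilon_{n,m+1}(F)=o(\varepsilon_{n,m}(F))$. An estimator with error $O_{\mathbb P}(\varepsilon_{n,m+1})$ under (H$_{m+1}$) thus meets the assumption of Theorem 4. Its error cannot be $O_{\mathbb P}(\varepsilon_{n,m})$ on the whole of $\mathcal C$. ∎
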